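# A FIRST-ORDER EXPANSION OF THE REGULARIZATION ERROR IN OPTIMAL CONTROL OF SIGNORINI'S PROBLEM WITH A SMOOTH CONTACT BOUNDARY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the optimal control of Signorini's problem in isotropic linear elasticity, regularized by a cubic penalty with parameter $\gamma$. We assume that the contact boundary is smooth, that the gap function is locally in $H^{3/2}$, that contact stays away from the rim of the contact boundary, and that the goal functional is smooth on $L^2$ and strongly convex in the control. We prove that the regularization error in the optimal value is $-\bar c/\gamma+o(1/\gamma)$ and identify $\bar c$. The computable estimator proposed by Rademacher and Rosin has the same expansion, so it is asymptotically exact if $\bar c\neq0$. The result extends to discrete and inexact solutions, up to residual terms with constants independent of $\gamma$ and an explicit optimality defect. It needs no sign condition, no strict complementarity, no regularity of the contact set and no uniqueness of the minimizer. For more regular data and under quadratic growth, the remainder is $O(\gamma^{-1-\delta})$ for every $\delta<1/17$. Examples show that $\bar c$ can have either sign and that exactness can fail if $\bar c=0$.

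## 1. INTRODUCTION

When an elastic workpiece is pressed against a rigid tool, one often seeks loads that produce a prescribed deformation. The static model for this task is an optimal control problem governed by Signorini's variational inequality. Its solution operator is not differentiable, and computations commonly replace the contact condition by a penalty term. An adaptive method must then decide whether to refine the mesh or to increase the penalty parameter $\gamma$. This requires an estimate of the regularization error.

Rademacher and Rosin [15, Theorem 4.1] derived an identity for the total error in the goal functional. It contains the unknown exact solution and its multipliers. From it they obtained an inexpensive estimator $\eta_\gamma$, a multiple of the pairing of the contact pressure with the adjoint state. This second step is formal. It uses a Taylor expansion in $1/\gamma$ whose remainder is not bounded uniformly in $\gamma$. It also uses a sign condition [15, Assumption 4.1.1] that is violated in their experiments.

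Our goal is an error representation in which $\eta_\gamma$ itself is the leading term and the remainder is controlled. Let $J^*$ and $J_\gamma^*$ be the optimal values of the original and the regularized problem. Under the assumptions of Section 2, Theorem 4.2 shows that
$$\lim_{\gamma\to\infty}\gamma\,(J^*-J^*_\gamma)=\lim_{\gamma\to\infty}\gamma\,\eta_\gamma=-\min\,\langle\bar\mu,\bar\lambda^{1/3}\rangle .$$
Here $\eta_\gamma$ is evaluated at regularized minimizers, $\bar\lambda$ is the contact pressure, $\bar\mu$ is the adjoint multiplier, and the minimum runs over all optimal controls. The theorem also covers inexact finite element solutions, with additional terms for their residuals and their lack of optimality. It makes no assumption on the shape of the contact set, on the set of grazing contact, or on the existence of a path of solutions. On the other hand, it requires more regular data than the identity in [15], a goal functional defined on $L^2$, and no contact near the rim of the contact boundary.

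Related work mostly concerns the scalar obstacle problem. Goal-oriented estimators are developed in [9, 12], and the expansion in the penalty parameter goes back to [12]. Schiela and Wachsmuth [18] prove convergence rates for smoothing methods by studying the value function. The scalar theory can use the maximum principle, which the Lamé system lacks. For elastic contact, penalty errors of the state equation are estimated in [7], and optimality conditions are studied in [4]. We are not aware of an earlier proof of a first-order expansion, or of the exactness of a regularization estimator, for the control of elastic contact.

We use the reduction of Signorini's problem to a scalar problem on the boundary, due to Schumann [19] and developed by Rüland and Shi [17]. Combined with Kato's inequality in the manner of [6], it gives a bound for the absolute value of the adjoint multiplier, which replaces the maximum principle. We then show that penalization is equivalent, to first order, to a shift of the control. No derivative with respect to $\gamma$ enters this argument.

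Section 2 states the problem and the assumptions. Section 3 provides the stability estimates and the multipliers. The error representation and its quantitative version are proved in Section 4. Section 5 contains analytical examples, and Section 6 concludes.

## 2. PROBLEM FORMULATION

We first describe the contact problem and its penalization, and then the control problem.

2.1. **Signorini's problem.** Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. Its boundary consists of a clamped part $\Gamma_D$ of positive measure, a traction-free part, and a relatively open contact part $\Gamma_C$ with $\bar\Gamma_C\cap\bar\Gamma_D=\emptyset$. The part $\Gamma_C$ is of class $C^\infty$, for instance a face of a polyhedron. We set
$$V=\{v\in H^1(\Omega)^d: v=0\text{ on }\Gamma_D\},\qquad V^0=L^2(\Omega)^d,$$
and write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and the norm of $V^0$. With Lamé constants $\mu_m>0$ and $d\lambda_m+2\mu_m>0$, let
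$$\sigma(u)=\lambda_m(\operatorname{div}u)I+\mu_m(\nabla u+\nabla u^\top),\qquad \langle Au,v\rangle=a(u,v)=\int_\Omega\sigma(u):\nabla v .$$
The normal trace $\tau v=v\cdot n|_{\Gamma_C}$ maps $V$ into $L^4(\Gamma_C)$. The gap function satisfies $\psi\in L^4(\Gamma_C)\cap H^{3/2}_{\rm loc}(\Gamma_C)$, and $K=\{v\in V:\tau v\le\psi\}$ is assumed nonempty.

For $q\in V^0$, the state $u=Sq\in K$ solves $a(u,v-u)\ge(q,v-u)$ for all $v\in K$. The regularized state $u_\gamma=S_\gamma q$ solves
$$Au_\gamma+\tau^*\lambda_\gamma=q,\qquad \lambda_\gamma=\lambda_\gamma(q)=\gamma^3(\tau u_\gamma-\psi)_+^3. \tag{1}$$
This is the penalization of [15], but we count the pressure $\lambda_\gamma$ as nonnegative. It is classical that $S$ and $S_\gamma$ are Lipschitz continuous from $V'$ to $V$, uniformly in $\gamma$, and that $S_\gamma q\to Sq$ in $V$; see [10, 15]. Since $V^0$ embeds compactly into $V'$,
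$$q_k\rightharpoonup q\text{ in }V^0,\quad\gamma_k\to\infty\qquad\Longrightarrow\qquad S_{\gamma_k}q_k\to Sq\text{ in }V. \tag{2}$$

2.2. **Optimization problem.** Let $J(q,u)=j(u)+g(q)$. The functionals $j,g:V^0\to\mathbb R$ are differentiable, and their gradients are Lipschitz continuous on bounded sets. Moreover, $j$ is bounded below and $g-\frac\alpha2\|\cdot\|^2$ is convex for some $\alpha>0$. The main example is the tracking functional
$$J(q,u)=\tfrac12\|u-u_D\|^2+\tfrac\alpha2\|q-q_D\|^2. \tag{3}$$

Let $B$ be either $V^0$ or a closed ball in $V^0$. The second choice serves to treat local minimizers. We define
$$\hat J(q)=J(q,Sq),\quad \hat J_\gamma(q)=J(q,S_\gamma q),\quad J^*=\min_B\hat J,\quad J^*_\gamma=\min_B\hat J_\gamma .$$
The minima exist by the direct method. The set of minimizers of $\hat J$ in $B$ is denoted by $\mathscr M$. The next lemma is a variant of [15, Theorem 3.4(1)].

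**Lemma 2.1.** *The set $\mathscr M$ is compact. If $\gamma_k\to\infty$, $q_k\in B$ and $\hat J_{\gamma_k}(q_k)-J^*_{\gamma_k}\to0$, then a subsequence of $(q_k)$ converges strongly to an element of $\mathscr M$.*

*Proof.* By (2), $\limsup\hat J_{\gamma_k}(q_k)\le J^*$. Hence $(q_k)$ is bounded, and a subsequence has a weak limit $q\in B$. Lower semicontinuity of $g$ and (2) give $q\in\mathscr M$ and $g(q_k)\to g(q)$. Strong convexity yields $q_k\to q$. The same argument with $S$ in place of $S_{\gamma_k}$ proves compactness. □

The following assumption is in force throughout Sections 3 and 4.

**Assumption 2.2.** *There are a compact set $\Sigma\subset\Gamma_C$ and numbers $r_0>0$, $\gamma_0\ge1$ such that $U:=\{q:\operatorname{dist}(q,\mathscr M)\le2r_0\}\subset B$, and $\lambda_\gamma(q)=0$ outside $\Sigma$ for all $q\in U$ and $\gamma\ge\gamma_0$.*

It places no restriction on the contact inside $\Sigma$. It can be checked on the unregularized problem by the following criterion, which is proved in Appendix A.

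**Proposition 2.3.** *Let $\mathscr M\subset\operatorname{int}B$, and let $\tau A^{-1}:V^0\to L^\infty(\Gamma_C)$ be bounded. Suppose that there are a compact set $\Sigma_0\subset\Gamma_C$ and $c_0>0$ with $\tau S\bar q\le\psi-c_0$ on $\Gamma_C\setminus\Sigma_0$ for all $\bar q\in\mathscr M$. Then Assumption 2.2 holds.*

The condition on $\tau A^{-1}$ concerns only the linear problem. It follows from $H^s$-regularity near $\bar\Gamma_C$ with some $s>d/2$. In particular, it holds if $\partial\Omega$ is smooth near $\bar\Gamma_C$.

## 3. STABILITY AND MULTIPLIERS

The constants $C$ below depend on the data, on $\Sigma$ and on $U$. They never depend on $\gamma$ or on a mesh.

3.1. **Reduction to the boundary: Known and preliminary results.** Choose a smooth open set $\Omega'\subset\Omega$ that coincides with $\Omega$ in a neighborhood $O$ of $\Sigma$, where $O\cap\partial\Omega\subset\Gamma_C$. Fix $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$ and $\chi=1$ near $\Sigma$. Functions on $\Sigma$, as well as $\chi\tau v$, are extended by zero to the closed manifold $\Gamma=\partial\Omega'$. We put
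$$L=(1-\Delta_\Gamma)^{1/2},\qquad \|\phi\|_s=\|L^s\phi\|_{L^2(\Gamma)} .$$
The formula $L=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-t}e^{t\Delta_\Gamma})\,t^{-3/2}\,dt$ and the positivity of the heat kernel give a kernel $k\ge0$ with
$$\langle L\phi,\varphi\rangle=\int_\Gamma\phi\varphi+\iint k(x,y)\,(\phi(x)-\phi(y))(\varphi(x)-\varphi(y)). \tag{4}$$
Thus composition with a $1$-Lipschitz function vanishing at zero does not increase $\|\cdot\|_{1/2}$.

For $\ell\in H^{-1/2}(\Gamma)$ supported in $\Sigma$, we set $\langle\tau^*\ell,v\rangle=\langle\ell,\chi\tau v\rangle$. The trace theorem gives
$$\|\ell\|_{-1/2}\le C\|\tau^*\ell\|_{V'}. \tag{5}$$
Prescribing the displacement and the traction on $\Gamma$ amounts to prescribing Cauchy data. We lift the displacement $\chi\phi n$ with zero traction, and multiply by a cutoff function in $C_c^\infty(O)$ that equals one near $\operatorname{supp}\chi$. This gives a linear operator $R:H^{3/2}(\Gamma)\to V$ with $\tau R\phi=\phi$ on $\Sigma$ and
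$$\|R\phi\|_V+\|AR\phi\|\le C\|\phi\|_{3/2},\qquad \|AR\phi\|_{H^1(\Omega)}\le C\|\phi\|_{5/2}. \tag{6}$$

We need two known facts about the traction problem
$$-\operatorname{div}\sigma(v)+v=f_1\text{ in }\Omega',\qquad\sigma(v)n=h\text{ on }\Gamma. \tag{7}$$
First, its solution operator is bounded from $L^p\times W^{1-1/p,p}$ to $W^{2,p}$ for $2\le p<\infty$; see [2]. Second, let $T\ell=v\cdot n$ for $f_1=0$ and $h=\ell n$. Then $T$ is a classical pseudodifferential operator of order $-1$, and its principal symbol is that of the tangent half-space problem; see [14, 19]. By [17, Proposition 2.1], this symbol is
$$(\kappa|\xi|)^{-1},\qquad \kappa=\frac{2\mu_m(\lambda_m+\mu_m)}{\lambda_m+2\mu_m}>0 .$$
The operator $L$ is classical with principal symbol $|\xi|$; see [20]. Hence $\kappa LT-1$ has order $-1$.

**Lemma 3.1.** *Let $Au+\tau^*\ell=f$, where $u\in V$, $f\in V^0$, and $\ell\in H^{-1/2}(\Gamma)$ is supported in $\Sigma$. Then*
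$$\|\kappa L(\chi\tau u)+\ell\|_{1/2}\le C(\|f\|+\|u\|_V).$$

*Proof.* The tensor $N=\sigma(\chi u)-\chi\sigma(u)$ contains no derivative of $u$. Let $v$ solve (7) with
$$f_1=\chi f+\chi u-\sigma(u)\nabla\chi-\operatorname{div}N,\qquad h=Nn. \tag{8}$$
The field $\chi u$ solves the same problem with traction $h-\ell n$, so $v\cdot n=\chi\tau u+T\ell$. By $H^2$-regularity, $\|v\cdot n\|_{3/2}\le C(\|f\|+\|u\|_V)$. By (5), the same bound holds for $\|\ell\|_{-1/2}$. The claim follows from
$$\kappa L(\chi\tau u)+\ell=\kappa L(v\cdot n)-(\kappa LT-1)\ell .\qquad\square$$

3.2. **A substitute for the maximum principle.** For $m\in L^{4/3}(\Sigma)$ and measurable $\phi$, define
$$[m]=\big\|\,|m|\,\big\|_{-1/2},\qquad \|\phi\|_*=\sup\Big\{\int_\Sigma|m\phi| : [m]\le1\Big\}.$$
Capacitary norms of this type are known from scalar obstacle problems, cf. [3]. The norm $\|\phi\|_*$ is monotone in $|\phi|$. The embedding $H^{1/2}(\Gamma)\subset L^4(\Gamma)$, formula (4) and the bound $\|m\|_{L^1}\le C[m]$ give
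$$\|\phi\|_{L^4(\Sigma)}\le C\|\phi\|_*,\qquad\|\phi\|_*\le\|\phi\|_{1/2},\qquad\|\phi\|_*\le C\|\phi\|_{L^\infty(\Sigma)}. \tag{9}$$
For $\phi_1,\phi_2\ge0$, Hölder's inequality with the weight $|m|$ gives
$$\|\phi_1^{1/3}-\phi_2^{1/3}\|_*\le C\|\phi_1-\phi_2\|_*^{1/3}. \tag{10}$$

**Lemma 3.2.** *Let $0\le b\in L^2(\Sigma)$, $f\in V^0$ and $m\in L^{4/3}(\Sigma)$. The solution $p\in V$ of $Ap+\tau^*(b\,\tau p)=f+\tau^*m$ satisfies*
$$\|p\|_V+\|b^{1/2}\tau p\|_{L^2(\Sigma)}+[b\,\tau p]\le C(\|f\|+[m]),$$
*where $C$ is independent of $b$.*

*Proof.* Existence and the first two bounds follow from the Lax–Milgram lemma and from testing with $p$. Let $\zeta=\chi\tau p$. By Lemma 3.1,
$$\kappa L\zeta+b\zeta=F+m,\qquad\|F\|_{1/2}+\|\zeta\|_{1/2}\le C(\|f\|+[m]).$$
Let $\Theta(s)=\sqrt{s^2+t^2}-t$ with $t>0$, and let $0\le\varphi\in C^\infty(\Gamma)$. Convexity gives $s\Theta'(s)\ge\Theta(s)$ and, for $\varphi_1,\varphi_2\ge0$,
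$$(s_1-s_2)\big(\Theta'(s_1)\varphi_1-\Theta'(s_2)\varphi_2\big)\ge\big(\Theta(s_1)-\Theta(s_2)\big)(\varphi_1-\varphi_2).$$
By (4), it follows that
$$\langle L\zeta,\Theta'(\zeta)\varphi\rangle\ge\langle L\Theta(\zeta),\varphi\rangle\ge-\|\zeta\|_{1/2}\|\varphi\|_{1/2}.$$
We test the equation with $\Theta'(\zeta)\varphi$ and let $t\to0$. This yields
$$\int_\Sigma b|\zeta|\varphi\le\big(\kappa\|\zeta\|_{1/2}+\|F\|_0+[m]\big)\|\varphi\|_{1/2}.$$
Nonnegative smooth test functions suffice to compute the $H^{-1/2}$-norm of $b|\zeta|$, so the last bound follows. □

By duality, we obtain stability with respect to perturbations of the gap.

**Lemma 3.3.** *Let $e\in V$, $\ell\in L^{4/3}(\Sigma)$ and $\|\phi\|_*<\infty$. If $Ae+\tau^*\ell=0$ and $\ell\,(\tau e-\phi)\ge0$ a.e. on $\Sigma$, then*
$$\|e\|+\|\tau e\|_*\le C\|\phi\|_* .$$

*Proof.* Put $y=\tau e-\phi$. For $k\in\mathbb N$, let $b_k=\min\{k,\ell/y\}$ where $y\ne0$, and $b_k=k$ where $y=0$. With $E_k=\{b_k=k\}$ we have $|\ell-b_ky|\le|\ell|1_{E_k}$. Let $p_k$ be the solution from Lemma 3.2 for $b_k$ and arbitrary $f,m$. Then
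$$(f,e)+\int_\Sigma m\,\tau e=\int_\Sigma b_k\,\tau p_k\,\phi-\int_\Sigma(\ell-b_ky)\,\tau p_k .$$
The functions $1_{E_k}|\tau p_k|$ are bounded in $L^4$ and are $O(k^{-1/2})$ in $L^2$. They therefore tend weakly to zero in $L^4$, and the last integral tends to zero. Consequently,
$$(f,e)+\int_\Sigma m\,\tau e\le C(\|f\|+[m])\|\phi\|_* .$$
Since $[m]$ depends only on $|m|$, this is the claim. □

3.3. **Contact pressure and adjoint multiplier.** The regularity in the next lemma corresponds to the classical local $H^2$-estimate [11]. We also need strong continuity at this level of regularity.

**Lemma 3.4.** *For $q\in U$ there is a unique $\lambda(q)\in H^{1/2}(\Gamma)$, supported in $\Sigma$, such that*
$$ASq+\tau^*\lambda(q)=q,\qquad\lambda(q)\ge0,\qquad\lambda(q)\,(\tau Sq-\psi)=0. \tag{11}$$
*The map $\lambda:U\to H^{1/2}(\Gamma)$ is bounded and continuous. It is Lipschitz continuous with values in $H^{-1/2}(\Gamma)$.*

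*Proof.* *Regularity.* By (1), (2) and (5), $\lambda_\gamma(q)$ converges in $H^{-1/2}$ to some $\lambda\ge0$, supported in $\Sigma$, that satisfies the equation in (11). Uniqueness and Lipschitz continuity follow from (5). Let $\omega=\chi(\tau Sq-\psi)\le0$. Since $\lambda_\gamma(\tau u_\gamma-\psi)\ge0$, we get $\langle\lambda,\omega\rangle=0$. By Lemma 3.1, applied also to differences,
$$G(q):=\kappa L\omega+\lambda$$
belongs to $H^{1/2}$ and is Lipschitz continuous in $q$.

Put $D_t=t^{-1}(1-e^{-tL^2})$. The semigroup preserves positivity, so $\langle\lambda,D_t\omega\rangle\ge0$. Using $0\le D_t\le L^2$, we find
$$\kappa\langle L\omega,D_t\omega\rangle\le\|G\|_{1/2}\|D_t\omega\|_{-1/2}\le\|G\|_{1/2}\langle L\omega,D_t\omega\rangle^{1/2}.$$
Letting $t\to0$ gives $\kappa\|\omega\|_{3/2}\le\|G\|_{1/2}$. Hence $\lambda$ is bounded in $H^{1/2}$, and $\lambda\omega=0$ a.e.

*Orthogonality.* We claim that $\langle\Delta_\Gamma\omega,\lambda\rangle=0$. For $h\in H^{1/2}(\mathbb R^{d-1})$ one has $\langle\partial_ih_+,h_-\rangle=0$. This is clear for $h\in C_c^\infty$. It extends by density, because $h\mapsto h_\pm$ is continuous in $H^{1/2}$. Now let $X,l\in H^{1/2}(\mathbb R^{d-1})$ satisfy $l\ge0$ and $lX=0$. The choices $h=X_\pm-l$ show that $\langle\partial_iX,l\rangle=0$.

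We have $\nabla_\Gamma\omega=0$ a.e. on $\{\omega=0\}$, and thus $\lambda\nabla_\Gamma\omega=0$. In a chart, $\Delta_\Gamma\omega\,do=\sum_i\partial_iX^i\,dx$, where each $X^i$ is a combination of first derivatives of $\omega$ with smooth coefficients. We apply the preceding observation to these $X^i$ and to $l=\theta\lambda$, where $\theta\ge0$ runs through a partition of unity. This proves the claim.

*Continuity.* It follows that $\langle L^2\omega,\lambda\rangle=0$, that is,
$$\|\lambda(q)\|_{1/2}^2=(G(q),\lambda(q))_{1/2}.$$
If $q_k\to q$ in $U$, then $\lambda(q_k)\rightharpoonup\lambda(q)$ and $G(q_k)\to G(q)$ in $H^{1/2}$. The identity gives convergence of the norms, and hence strong convergence. □

Let $Y$ be the closure of $C^\infty(\Gamma)|_\Sigma$ with respect to $\|\cdot\|_*$. By (9), it contains $H^{1/2}(\Gamma)|_\Sigma$. It also contains $\lambda^{1/3}$ for $\lambda=\lambda(q)$, because $\min\{\lambda^{1/3},t^{-2}\lambda\}$ lies in $H^{1/2}$ and differs from $\lambda^{1/3}$ by at most $t$.

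As in Mignot's approach to optimality conditions [13], we now use that the control acts on all of $\Omega$.

**Lemma 3.5.** *Let $\bar q\in\mathscr M$ and $\bar u=S\bar q$. There is a unique $\bar\mu\in Y'$ with*
$$\langle\bar\mu,\tau\Phi\rangle=(\nabla j(\bar u),\Phi)+(\nabla g(\bar q),A\Phi)\qquad\text{for all }\Phi\in V\text{ with }A\Phi\in V^0, \tag{12}$$
*and $\|\bar\mu\|_{Y'}\le C$.*

*Proof.* For small $|t|$, let $q_t=\bar q+tA\Phi$, $e=Sq_t-\bar u-t\Phi$ and $\ell=\lambda(q_t)-\lambda(\bar q)$. By (11), $Ae+\tau^*\ell=0$ and $\ell\,(\tau e+t\tau\Phi)\ge0$. Lemma 3.3 gives $\|e\|\le C|t|\|\tau\Phi\|_*$. If $I$ denotes the right-hand side of (12), then
$$0\le\hat J(q_t)-\hat J(\bar q)\le tI+C|t|\,\|\tau\Phi\|_*+O(t^2).$$
Hence $|I|\le C\|\tau\Phi\|_*$. By (6), the traces $\tau\Phi|_\Sigma$ are dense in $Y$. □

Equation (12) is the adjoint equation $A\bar p=\nabla j(\bar u)-\tau^*\bar\mu$ with $\bar p=-\nabla g(\bar q)$. Thus $\bar\mu$ is the multiplier of [15, Theorem 3.4]. By (9), it acts on continuous functions as a finite measure on $\Sigma$. We define
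$$c(\bar q)=\langle\bar\mu,\lambda(\bar q)^{1/3}\rangle,\qquad\bar c=\inf_{\bar q\in\mathscr M}c(\bar q). \tag{13}$$

## 4. A-POSTERIORI ANALYSIS OF THE TOTAL ERROR

We state the error representation, prove it by a shift of the control, and then quantify its remainder.

4.1. **Error representation.** No Galerkin orthogonality is required, so inexact finite element solutions on arbitrary conforming meshes are included.

**Definition 4.1.** *Let $\gamma\ge\gamma_0$ and $(\tilde q,\tilde u,\tilde p)\in U\times V\times V$. On $\Sigma$, set $\tilde w=\tau\tilde u-\psi$, $\tilde\lambda=\gamma^3\tilde w_+^3$ and $\tilde b=3\gamma^3\tilde w_+^2$. The primal, dual and control residuals are*
$$\rho=\tilde q-A\tilde u-\tau^*\tilde\lambda,\qquad\rho^*=\nabla j(\tilde u)-A\tilde p-\tau^*(\tilde b\,\tau\tilde p),\qquad\rho^q=\nabla g(\tilde q)+\tilde p .$$
*With $z=A^{-1}\rho$, the regularization estimator, the residual size and the optimality defect are*
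$$\eta_\gamma=-3\int_\Sigma\tilde\lambda\,\tau\tilde p,\qquad\mathcal E=\|z\|+\|\tau z\|_*+\|\rho\|_{V'}^2+\|\rho^*\|_{V'}^2+\|\rho^q\|^2,\qquad\mathcal D=\hat J_\gamma(\tilde q)-J_\gamma^* .$$
*The triple is called an approximation if $\mathcal E\le1$.*

If $\tilde u$ does not penetrate the obstacle outside $\Sigma$, then $\eta_\gamma$ is exactly the estimator of [15, Section 4.3]. For large $\gamma$, every regularized minimizer lies in the interior of $U$ by Lemma 2.1. Together with its state and adjoint state, it is then an approximation with $\mathcal E=\mathcal D=0$.

**Theorem 4.2.** *In the setting of Section 2, let Assumption 2.2 hold.*

(1) *As $\gamma\to\infty$,*
$$J_\gamma^*=J^*+\frac{\bar c}{\gamma}+o\Big(\frac1\gamma\Big). \tag{14}$$
*Every accumulation point $\bar q$ of regularized minimizers satisfies $c(\bar q)=\bar c$. In particular, the infimum in (13) is attained.*

(2) *There are a constant $C$ and a bounded function $\varpi$ with $\varpi(t)\to0$ as $t\to0$ such that every approximation satisfies*
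$$J^*-J(\tilde q,\tilde u)=\eta_\gamma-\mathcal D+\mathscr R,\qquad|\mathscr R|+\Big|\eta_\gamma+\frac{\bar c}\gamma\Big|\le C\mathcal E+\frac1\gamma\,\varpi\Big(\frac1\gamma+\gamma\mathcal D\Big). \tag{15}$$
*If $\mathscr M$ is a singleton, the same holds with $\mathcal D$ in place of $\gamma\mathcal D$.*

(3) *If $\bar c\neq0$, then $\big(J^*-J(\tilde q,\tilde u)\big)/\eta_\gamma\to1$ along every sequence of approximations with $\gamma\to\infty$ and $\gamma(\mathcal E+\mathcal D)\to0$.*

4.2. **Towards estimation: Shifting the control.** From now on, $\varepsilon=1/\gamma$. For $q\in U$ and $\phi\in C^\infty(\Gamma)$, set
$$M(q)\phi=(\nabla j(Sq),R\phi)+(\nabla g(q),AR\phi).$$
By (6) and (12),
$$|M(q_1)\phi-M(q_2)\phi|\le C\|q_1-q_2\|\,\|\phi\|_{3/2},\qquad M(\bar q)\phi=\langle\bar\mu,\phi\rangle\quad\text{for }\bar q\in\mathscr M. \tag{16}$$

**Lemma 4.3.** *Let $\gamma\ge\gamma_0$, $\phi\in C^\infty(\Gamma)$ and $q,q'\in U$ with $q-q'=\varepsilon AR\phi$. Put*
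$$\vartheta=\|\lambda(q')^{1/3}-\phi\|_*,\qquad\mathcal N=\varepsilon\vartheta+\varepsilon^2\|\phi\|_{3/2}^2 .$$
*Then*
$$\|S_\gamma q-Sq'-\varepsilon R\phi\|+\|(\tau S_\gamma q-\psi)_+-\varepsilon\phi\|_*\le C\varepsilon\vartheta, \tag{17}$$
$$|\hat J_\gamma(q)-\hat J(q')-\varepsilon M(q')\phi|\le C\mathcal N. \tag{18}$$

*Proof.* Write $w=\tau S_\gamma q-\psi$, $\lambda'=\lambda(q')$ and $w'=\tau Sq'-\psi+\varepsilon(\lambda')^{1/3}$. Complementarity gives $w'_+=\varepsilon(\lambda')^{1/3}$. Hence both pressures obey the same monotone law:
$$\lambda_\gamma(q)=\gamma^3w_+^3,\qquad\lambda'=\gamma^3(w'_+)^3 .$$
Let $e=S_\gamma q-Sq'-\varepsilon R\phi$ and $\ell=\lambda_\gamma(q)-\lambda'$. Then $Ae+\tau^*\ell=0$ and, on $\Sigma$,
$$\ell\,(w-w')\ge0,\qquad w-w'=\tau e-\varepsilon\big((\lambda')^{1/3}-\phi\big).$$
Lemma 3.3 yields $\|e\|+\|\tau e\|_*\le C\varepsilon\vartheta$. Since $|w_+-w'_+|\le|w-w'|$, this proves (17).

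The shift $\varepsilon R\phi=A^{-1}(q-q')$ is bounded in $V$, so all arguments of $J$ stay in a fixed bounded set. Replacing $S_\gamma q$ by $Sq'+\varepsilon R\phi$ thus changes $j$ by at most $C\varepsilon\vartheta$. Taylor's formula at $(q',Sq')$ and (6) give (18). □

The estimator reproduces the first-order term in (18). We call $\phi\in C^\infty(\Gamma)$ *admissible* if $\|\phi\|_*\le1+\sup_{q\in U}\|\lambda(q)^{1/3}\|_*$. In this case $\vartheta\le C$.

**Lemma 4.4.** *Every approximation satisfies*
$$|J(\tilde q,\tilde u)-\hat J_\gamma(\tilde q)|+|\rho(\tilde p)|\le C\mathcal E. \tag{19}$$
*Let $\phi$ be admissible and $q'=\tilde q-\varepsilon AR\phi\in U$. With $\mathcal N$ from Lemma 4.3 and constants independent of $\phi$,*
$$|\eta_\gamma+\varepsilon M(q')\phi|\le C_1(\mathcal E+\mathcal N), \tag{20}$$
$$|\hat J(q')-J(\tilde q,\tilde u)-\eta_\gamma|\le C(\mathcal E+\mathcal N). \tag{21}$$

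*Proof.* All integrals are taken over $\Sigma$.

*The state.* Let $u=S_\gamma\tilde q$, $w=\tau u-\psi$ and $\ell=\lambda_\gamma(\tilde q)-\tilde\lambda$. Then $A(u-\tilde u)+\tau^*\ell=\rho$ and $\ell\,(w-\tilde w)\ge0$. Lemma 3.3, applied to $e=u-\tilde u-z$ with the perturbation $-\tau z$, gives
$$\|u-\tilde u\|+\|w-\tilde w\|_*\le C\mathcal E. \tag{22}$$
This proves the first bound in (19). Testing the equation with $u-\tilde u$ gives
$$\gamma^3\int(w_+^2+\tilde w_+^2)(w_+-\tilde w_+)^2\le\int\ell\,(w-\tilde w)\le C\|\rho\|_{V'}^2. \tag{23}$$

*The adjoint state.* Let $p$ solve $Ap+\tau^*(\tilde b\,\tau p)=\nabla j(\tilde u)$. The difference $y=p-\tilde p$ solves the same equation with right-hand side $\rho^*$. By Lemma 3.2 and by testing with $y$,
$$[\tilde b\,\tau p]\le C,\qquad\|y\|_V^2+\int\tilde b\,(\tau y)^2\le C\mathcal E. \tag{24}$$
The identity $\rho(\tilde p)=(\nabla j(\tilde u),z)-\int\tilde b\,\tau p\,\tau z-\rho(y)$ now completes the proof of (19).

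*The estimator.* With $\xi=\tilde w_+-\varepsilon\phi$, we have
$$-\eta_\gamma=\int\tilde b\,\tau\tilde p\,\tilde w_+=\varepsilon\int\tilde b\,\tau\tilde p\,\phi+\int\tilde b\,\tau p\,\xi-\int\tilde b\,\tau y\,\xi. \tag{25}$$
Put $\Phi=\varepsilon R\phi$, so that $\|\Phi\|_V+\|A\Phi\|\le C\min\{1,\varepsilon\|\phi\|_{3/2}\}$. By the definition of the residuals, the first term on the right of (25) equals
$$(\nabla j(\tilde u),\Phi)+(\nabla g(\tilde q),A\Phi)-(\rho^q,A\Phi)-\rho^*(\Phi).$$
We have $\tilde q-q'=A\Phi$. By (17) and (22), $\|\tilde u-Sq'\|\le C(\mathcal E+\varepsilon\vartheta+\|\Phi\|)$. Young's inequality shows that the first term differs from $\varepsilon M(q')\phi$ by at most $C(\mathcal E+\mathcal N)$.

By (17), (22) and (24), the second term is bounded by $C\|\xi\|_*\le C(\mathcal E+\varepsilon\vartheta)$.

In view of (24), the third term is controlled once we bound $\int\tilde b\,\xi^2$. Write $\xi=(\tilde w_+-w_+)+s$ with $s=w_+-\varepsilon\phi$. The first summand contributes at most $C\mathcal E$ by (23). For the second, we use
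$$\tilde w_+^2s^2\le2w_+^2s^2+(w_+-\tilde w_+)^4+s^4 .$$
By (9) and (17), $\|s\|_{L^4(\Sigma)}\le C\varepsilon\vartheta$ and $\|w_+\|_{L^4(\Sigma)}\le C\varepsilon$. The middle term is covered by (23), since $(w_+-\tilde w_+)^2\le w_+^2+\tilde w_+^2$. Therefore
$$\int\tilde b\,\xi^2\le C(\mathcal E+\varepsilon\vartheta^2+\varepsilon\vartheta^4)\le C(\mathcal E+\varepsilon\vartheta).$$
This proves (20). Finally, (21) follows from (18)–(20). □

*Proof of Theorem 4.2.* *Upper bound.* Let $\bar q\in\mathscr M$. Choose $\phi\in C^\infty(\Gamma)$ with $\vartheta_0:=\|\lambda(\bar q)^{1/3}-\phi\|_*\le1$. Since $\lambda(\bar q)^{1/3}\in Y$, the number $\vartheta_0$ can be made arbitrarily small. Lemma 3.5 and (16) give $|M(\bar q)\phi-c(\bar q)|\le C\vartheta_0$. For large $\gamma$, we apply (18) with $q'=\bar q$ and $q=\bar q+\varepsilon AR\phi$. We obtain
$$\limsup_{\gamma\to\infty}\gamma(J_\gamma^*-J^*)\le c(\bar q)+C\vartheta_0 .$$
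Hence this upper limit is at most $\bar c$.

*Lower bound.* Let $\gamma_k\to\infty$ and $q_k\to\bar q\in\mathscr M$. Fix $\phi$ as above and set $q_k'=q_k-\gamma_k^{-1}AR\phi$. Then $q'_k\to\bar q$, so $q'_k\in U$ and $\hat J(q_k')\ge J^*$ for large $k$. By Lemma 3.4, (10) and (16),
$$\|\lambda(q_k')^{1/3}-\phi\|_*\to\vartheta_0,\qquad M(q_k')\phi\to M(\bar q)\phi .$$
In (18) we first let $k\to\infty$ and then $\vartheta_0\to0$. This gives
$$\liminf_{k\to\infty}\gamma_k\big(\hat J_{\gamma_k}(q_k)-J^*\big)\ge c(\bar q). \tag{26}$$
If the $q_k$ are the controls of approximations, the same passage to the limit in (20) gives
$$\limsup_{k\to\infty}\big(|\gamma_k\eta_{\gamma_k}+c(\bar q)|-C_1\gamma_k\mathcal E_k\big)\le0. \tag{27}$$
By Lemma 2.1, every sequence of regularized minimizers has a subsequence to which (26) applies. Together with the upper bound, this proves part (1).

*The representation.* Consider approximations with $\gamma_k\to\infty$ and $\gamma_k\mathcal D_k\to0$. By Lemma 2.1, every subsequence of their controls has a further subsequence with a limit $\bar q\in\mathscr M$. By (14) and (26), $c(\bar q)=\bar c$. Thus (27) holds for the whole sequence with $\bar c$ in place of $c(\bar q)$. If $\mathscr M$ is a singleton, $\mathcal D_k\to0$ suffices for this conclusion.

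Let $\varpi(t)$ be the supremum of
$$2\big(|\gamma\eta_\gamma+\bar c|-C_1\gamma\mathcal E\big)_++|\gamma(J^*_\gamma-J^*)-\bar c|$$
over all approximations with $\gamma^{-1}+\gamma\mathcal D\le t$. In the singleton case, take the supremum over those with $\gamma^{-1}+\mathcal D\le t$. We have just shown that $\varpi(t)\to0$ as $t\to0$. Boundedness follows from (14) and from (20) with $\phi=0$. By the definition of $\mathcal D$,
$$\mathscr R=(J^*-J_\gamma^*-\eta_\gamma)+\big(\hat J_\gamma(\tilde q)-J(\tilde q,\tilde u)\big).$$
Now (19) yields (15). Part (3) is an immediate consequence. □

4.3. **Estimation with a rate.** More regular data make the remainder smaller by a power of $\gamma$.

**Theorem 4.5.** *In addition to the assumptions of Theorem 4.2, let $\psi\in C^{1,1/2}_{\rm loc}(\Gamma_C)$. Fix $0<\delta<1/17$ and $K_0>0$. There are $C$ and $\gamma_1$ such that the following holds for all approximations with $\gamma\ge\gamma_1$, $\operatorname{dist}(\tilde q,\mathscr M)\le r_0$ and $\|\tilde q\|_{L^6}\le K_0$.*

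(1) *There is a control $q'\in U$ with $\|q'-\tilde q\|^2\le C\gamma^{-1-\delta}$ and*
$$|\hat J(q')-J(\tilde q,\tilde u)-\eta_\gamma|\le C(\mathcal E+\gamma^{-1-\delta}).$$
*In particular, $J^*\le J(\tilde q,\tilde u)+\eta_\gamma+C(\mathcal E+\gamma^{-1-\delta})$, whatever the size of $\mathcal D$.*

(2) *Suppose also that $\mathscr M=\{\bar q\}$ with $\bar q\in L^6(\Omega)^d$, and that $\hat J(q)\ge J^*+c_g\|q-\bar q\|^2$ on $U$ for some $c_g>0$. Then*
$$|J^*-J(\tilde q,\tilde u)-\eta_\gamma|+\Big|\eta_\gamma+\frac{\bar c}{\gamma}\Big|\le C(\mathcal E+\mathcal D+\gamma^{-1-\delta}),\qquad\|\tilde q-\bar q\|^2\le C(\mathcal D+\gamma^{-1-\delta}).$$

Consider the functional (3) with $q_D\in L^6(\Omega)^d$. For large $\gamma$, its regularized minimizers are $q_\gamma=q_D-p_\gamma/\alpha$, and the adjoint states $p_\gamma$ are bounded in $V$. Hence the $L^6$-conditions hold automatically for $q_\gamma$ and for their limits.

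The proof needs a Hölder bound for the pressure. We use the following consequence of [16, Theorem 1], obtained by even reflection in boundary normal coordinates. *Let $0<\beta<1/2$ and $\varphi\in C^{1,\beta}(\Gamma)$. Let $W\in H^1(\Omega')$ be harmonic in a fixed neighborhood of $\Gamma$, with $W\ge\varphi$, $\partial_nW\ge0$ and $(W-\varphi)\partial_nW=0$ on $\Gamma$. Then $W$ is $C^{1,\beta}$ up to $\Gamma$, with a bound in terms of $\|W\|_{H^1}$ and $\|\varphi\|_{C^{1,\beta}}$.* The transfer to elasticity follows the idea of [17, 19].

**Lemma 4.6.** *Let $\psi\in C^{1,1/2}_{\rm loc}(\Gamma_C)$ and $0<\beta<1/2$. Then $\lambda(q)$ is bounded in $C^{0,\beta}(\Gamma)$ for $q$ in any $L^6$-bounded subset of $U$.*

*Proof.* Let $u=Sq$, $\lambda=\lambda(q)$ and $\omega=\chi(\tau u-\psi)$. By Lemma 3.4 and local regularity for the traction problem, $u$ is bounded in $H^2\subset W^{1,6}$ near $\operatorname{supp}\chi$. The data (8) are therefore bounded in $L^6\times W^{5/6,6}$. Since $W^{2,6}\subset C^{1,1/2}$, the function $\chi\tau u+T\lambda$ is bounded in $C^{1,1/2}(\Gamma)$.

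Choose $0\le k_0\in C_c^\infty(\Omega')$ that is nontrivial on each component of $\Omega'$. Let $W$ solve $-\Delta W+k_0W=0$ in $\Omega'$ with $\partial_nW=\lambda$, and write $W|_\Gamma=T_0\lambda$. The operator $T_0$ is classical with principal symbol $|\xi|^{-1}$. Hence $T_0-\kappa T$ maps $H^{1/2}(\Gamma)$ into $H^{5/2}(\Gamma)\subset C^{1,1/2}(\Gamma)$. Consequently,
$$\varphi:=\kappa\omega+T_0\lambda=\kappa(\chi\tau u+T\lambda)-\kappa\chi\psi+(T_0-\kappa T)\lambda$$
is bounded in $C^{1,1/2}(\Gamma)$. As $W-\varphi=-\kappa\omega$ on $\Gamma$, the quoted result applies and bounds $\lambda=\partial_nW$. □

*Proof of Theorem 4.5.* Choose $\beta\in(0,1/2)$ with $\delta=\beta/(9-\beta)$, and define $r\le1$ by $\varepsilon=r^{3-\beta/3}$. Then $\gamma^{-1-\delta}=r^3$. Let $P_r$ denote mollification at scale $r$ in a fixed atlas of $\Gamma$. For $0<\theta<1$ and $1\le s\le3$, it satisfies the standard bounds
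$$\|v-P_rv\|_{L^\infty}+r^s\|P_rv\|_s\le Cr^\theta\|v\|_{C^{0,\theta}},\qquad\|P_rv\|_{1/2}\le Cr^{-1}\|v\|_{-1/2}.$$

Take $q_0=\tilde q$ for part (1) and $q_0=\bar q$ for part (2), and set $\phi=P_r(\lambda(q_0)^{1/3})$. By Lemma 4.6, $\lambda(q_0)^{1/3}$ is bounded in $C^{0,\beta/3}$. Therefore
$$\|\lambda(q_0)^{1/3}-\phi\|_*\le Cr^{\beta/3},\qquad\varepsilon\|\phi\|_{3/2}\le Cr^{3/2},\qquad\varepsilon\|\phi\|_{5/2}\le Cr^{1/2}. \tag{28}$$
For large $\gamma$, the function $\phi$ is admissible. By (6), the control $q'=\tilde q-\varepsilon AR\phi$ lies in $U$, is bounded in $L^6$, and satisfies $\|q'-\tilde q\|\le Cr^{3/2}$.

Put $t=\|q'-q_0\|$ and $v=\lambda(q')-\lambda(q_0)$. By (9) and Lemmas 3.4 and 4.6,
$$\|v\|_*\le C\|v-P_rv\|_{L^\infty}+\|P_rv\|_{1/2}\le C(r^\beta+t/r).$$
We combine this with (10), (28) and $\varepsilon r^{-1/3}\le r^{5/2}$. The result is
$$\mathcal N\le C(r^3+r^{5/2}t^{1/3}). \tag{29}$$
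In part (1) we have $t\le Cr^{3/2}$. Thus $\mathcal N\le Cr^3$, and (21) proves the claim.

In part (2), we apply (18) to the pair $\bar q+\varepsilon AR\phi$ and $\bar q$. With (16) and (28), this gives
$$J^*_\gamma\le J^*+\varepsilon\bar c+Cr^3. \tag{30}$$
Let $Z=r^3+r^{5/2}t^{1/3}+r^{3/2}t$. By (16), (28) and (29),
$$\mathcal N+\varepsilon|M(q')\phi-\bar c|\le CZ .$$
Quadratic growth, (18) and (30) now yield
$$c_gt^2\le\hat J(q')-J^*\le\hat J_\gamma(\tilde q)-\varepsilon\bar c-J^*+CZ\le\mathcal D+CZ .$$
By Young's inequality, $CZ\le\frac{c_g}2t^2+C'r^3$. Hence $t^2$, $Z$ and $\hat J(q')-J^*\ge0$ are all bounded by $C(\mathcal D+r^3)$. The assertions follow from (20), (21) and $\|\tilde q-\bar q\|\le t+Cr^{3/2}$. □

4.4. **The residual and the optimality defect.** The quantity $\mathcal E$ involves only linear problems with known data. Indeed, $z$ is the error of $\tilde u$ as an approximate solution of $Av=\tilde q-\tau^*\tilde\lambda$. By (9),
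$$\|z\|+\|\tau z\|_*\le C\min\big\{\|\rho\|_{V'},\ \|z\|+\|\tau z\|_{L^\infty(\Sigma)}\big\}.$$
Thus a-posteriori estimates for linear elasticity, see [21], bound $\mathcal E$ with constants independent of $\gamma$. By (19), the numerical error estimator $\rho(\tilde p)$ of [15] is $O(\mathcal E)$.

Also by (19), $\mathcal D=J(\tilde q,\tilde u)-J_\gamma^*+O(\mathcal E)$. So $\mathcal D$ is essentially the discretization and optimization error at fixed $\gamma$. Residuals alone cannot distinguish a minimizer from another stationary point. However, the following checkable condition eliminates $\mathcal D$. It adapts an idea of Ahmad Ali, Deckelnick and Hinze [1] and is not needed for the theorems above.

**Proposition 4.7.** *Let $j$ be convex, and let $a(v,v)\ge\nu\|v\|^2$ on $V$ with $\nu>0$. For large $\gamma$, every approximation with $\tau\tilde p\le\frac{\alpha\nu}6|\tilde w|$ on $\Sigma$ satisfies $\mathcal D\le C\mathcal E$.*

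*Proof.* Let $q_\gamma\in U$ be a regularized minimizer. Put $h=q_\gamma-\tilde q$, $e=S_\gamma q_\gamma-\tilde u$, $\ell=\lambda_\gamma(q_\gamma)-\tilde\lambda$ and $Q=\ell-\tilde b\,\tau e$. Then $Ae+\tau^*\ell=h+\rho$ and $\|e\|_V\le C(\|h\|+\|\rho\|_{V'})$. Convexity gives $Q\ge0$ and
$$J_\gamma^*-J(\tilde q,\tilde u)\ge\rho^*(e)+(\rho^q,h)+\rho(\tilde p)-\int_\Sigma Q\,\tau\tilde p+\frac\alpha2\|h\|^2 .$$
Moreover, $|\tilde w|Q\le3\ell\,\tau e$. This is clear where $\tilde w\le0$. Otherwise, scale to $\gamma=\tilde w=1$ and put $w=1+\tau e$. The inequality then reads $(w-1)^2(w+2)\le3(w-1)^2(w^2+w+1)$ for $w\ge0$, and $2-3w\le3-3w$ for $w<0$. It follows that
$$\int_\Sigma Q\,\tau\tilde p\le\frac{\alpha\nu}2\big((h,e)+\rho(e)-a(e,e)\big)\le\frac\alpha4\|h\|^2+C\mathcal E .$$
Young's inequality and (19) complete the proof. □

## 5. EXAMPLES

We construct a family of problems with known solution. Let $B=V^0$, and let $\partial\Omega$ be smooth near $\bar\Gamma_C$. Choose $0\le\bar\lambda\in C_c^\infty(\Gamma_C)$ with $\bar\lambda\ne0$. Let $\psi\ge0$ be smooth, equal to zero on $\operatorname{supp}\bar\lambda$, and equal to one outside a compact subset of $\Gamma_C$. Let $\bar u$ be a smooth field supported near $\operatorname{supp}\bar\lambda$, with $\bar u=0$ and $\sigma(\bar u)n=-\bar\lambda n$ on $\partial\Omega$. Then $\bar u=S\bar q$ for $\bar q=-\operatorname{div}\sigma(\bar u)$. For $s^2<\alpha$, consider (3) with
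$$u_D=\bar u-s\bar q,\qquad q_D=\bar q+s\bar u/\alpha .$$

We verify optimality by an argument of the type used in [1, 8]. Let $u=Sq$, $h=q-\bar q$ and $e=u-\bar u$. Testing the variational inequality with $u\pm\bar u$ and with $\bar u$ gives
$$(\bar q,e)-(\bar u,h)=\int_{\Gamma_C}\bar\lambda\,\tau u,\qquad0\le-\int_{\Gamma_C}\bar\lambda\,\tau u\le(h,e).$$
Hence
$$\hat J(q)-\hat J(\bar q)\ge\tfrac12\|e\|^2+\tfrac\alpha2\|h\|^2-|s|\,\|h\|\|e\|\ge\tfrac{\alpha-s^2}2\|h\|^2 .$$
Thus $\mathscr M=\{\bar q\}$ and quadratic growth holds. By Proposition 2.3, Theorems 4.2 and 4.5 apply. Equation (12) gives $\bar\mu=s\bar\lambda$, so
$$\bar c=s\int_{\Gamma_C}\bar\lambda^{4/3}.$$

*Nonzero coefficient.* For $s\ne0$, the regularization error has the exact order $1/\gamma$, and it can have either sign. For $s>0$, the regularized minimizers satisfy $\int\lambda_\gamma\,\tau p_\gamma>0$ for all large $\gamma$. The pointwise sign condition proposed after [15, Assumption 4.1.1] then fails, although the estimator is asymptotically exact.

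*Vanishing coefficient.* For $s=0$ we have $J^*=\bar c=0$. Since $S_\gamma\bar q\ne\bar u$, estimate (17) with $\phi=0$ gives $0<J_\gamma^*\le C\gamma^{-2}$. By the implicit function theorem applied to (1), $\gamma\,\partial_\gamma\hat J_\gamma(q)=-3\int\lambda_\gamma(q)\,\tau p$, where $p$ is the adjoint state of $q$. This expression is bounded on $U$. Hence $J^*_\gamma$ is locally Lipschitz for large $\gamma$. At its points of differentiability, $\gamma\,dJ_\gamma^*/d\gamma=\eta_\gamma$ for every minimizer.

Suppose that the efficiency index $-J_\gamma^*/\eta_\gamma$ were at least some $\theta>1/2$ for all large $\gamma$. Integration would give $J_\gamma^*\ge c\gamma^{-1/\theta}$ with $c>0$, a contradiction. So the condition $\bar c\ne0$ in Theorem 4.2(3) cannot be omitted. This is consistent with the indices near $0.53$ in the last rows of [15, Table 3], where the target is also attainable.

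## 6. CONCLUSIONS AND OUTLOOK

Under the assumptions of Section 2, the pairing of the penalized pressure with the adjoint state gives the first-order term of the regularization error, whatever the shape of the contact set. If several optimal controls exist, the penalization selects among those that minimize the coefficient (13). For computed solutions, the residuals enter with constants independent of the penalty parameter.

We do not claim that the exponent $1/17$ is optimal, nor do we prove exactness of the interpolation-based discretization estimator of [15]. Contact that reaches the rim of $\Gamma_C$ is not covered, since the pressure may be singular there. Three-dimensional anisotropic materials would require a replacement for the positivity in (4).

## APPENDIX A. PROOF OF PROPOSITION 2.3

Let $\Sigma\subset\Gamma_C$ be a compact neighborhood of $\Sigma_0$. We use Section 3.1, which does not depend on Assumption 2.2. Since $\mathscr M$ is compact, it suffices to consider $q_k\to\bar q\in\mathscr M$ and $\gamma_k\to\infty$, and to show that $\lambda_{\gamma_k}(q_k)$ vanishes outside $\Sigma$ for large $k$.

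Let $\bar u=S\bar q$. Choose a smooth cutoff function $0\le\theta\le1$ that equals one near $\Sigma_0$ and whose support meets $\partial\Omega\cup\Gamma$ only in the interior of $\Sigma$. Because of the strict gap, $\bar q-A\bar u$ annihilates $(1-\theta)v$ for all bounded $v\in V$, and by density for all $v\in V$. It also annihilates $\ker\tau$. Hence it equals $\tau^*\bar\lambda$ for some $\bar\lambda=\theta\bar\lambda\in H^{-1/2}(\Gamma)$. Testing with $\bar u+\theta(v-\bar u)$ shows that $\bar u$ also solves the variational inequality in which the constraint is imposed only on $\Sigma$.

Let $u_k$ solve (1) for $(q_k,\gamma_k)$ with the penalty restricted to $\Sigma$, and let $\lambda_k\ge0$ be its pressure. By (2) for the restricted problem, $e_k=u_k-\bar u\to0$ in $V$. By (5), $\lambda_k\to\bar\lambda$ in $H^{-1/2}$. Lemma 3.1 gives
$$\kappa L(\chi\tau e_k)=F_k+\bar\lambda-\lambda_k\le F_k+\theta(\bar\lambda-\lambda_k),\qquad\|F_k\|_{1/2}\to0 .$$
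The operator $L^{-1}=\pi^{-1/2}\int_0^\infty e^{-tL^2}t^{-1/2}dt$ preserves order and maps $H^{1/2}$ into $C(\Gamma)$. Its kernel is smooth off the diagonal. Therefore $\chi\tau e_k\le o(1)$ uniformly on $\Gamma\setminus\Sigma$.

Choose a smooth function $0\le\chi_1\le1$ that equals one near $\Sigma$ and is supported in the interior of $\{\chi=1\}$. As in (8), the field $(1-\chi_1)e_k$ solves a linear elasticity problem. Its volume load tends to zero in $V^0$. Its traction is supported in $\operatorname{supp}\chi_1$ and tends to zero in $H^{1/2}$. We remove the traction by an $H^2$-lifting, which tends to zero uniformly. The hypothesis on $\tau A^{-1}$ then gives $(1-\chi_1)\tau e_k\to0$ in $L^\infty(\Gamma_C)$.

Altogether, $\tau e_k=\chi_1\chi\tau e_k+(1-\chi_1)\tau e_k<c_0$ on $\Gamma_C\setminus\Sigma$ for large $k$. Thus $\tau u_k<\psi$ there. Consequently $u_k=S_{\gamma_k}q_k$, and its pressure vanishes outside $\Sigma$. □
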